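# Instance-Optimal Treatment Choice over Unstructured Covariate Cells: Sharp Competitive Regret under Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely one procedure can match, on every population, the welfare of the best treatment-choice procedure for that population. The data are $n$ independent observations with $d$ covariate cells, a binary treatment and a binary outcome. Competing procedures may be tailored to the true law, provided they treat the cell labels symmetrically. In a trial with constant treatment probability $0<\epsilon\le1/2$, the minimax welfare gap is of order
$$\min\Big\{1,\ \sqrt{\tfrac{d}{n\epsilon}},\ (n\epsilon^2)^{-1/4}\Big\}.$$
With unknown propensities in $[\epsilon,1-\epsilon]$ and $0<\epsilon\le1/4$, it is of order
$$\min\Big\{1,\ \sqrt{\tfrac{d}{n\epsilon}},\ (n\epsilon^2)^{-1/5}+\tfrac{d}{n\epsilon\log(e+n\epsilon^2)}\Big\}.$$
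All comparison constants are universal. In a trial, the gap therefore vanishes whenever $n\epsilon^2\to\infty$, however many cells there are. The upper bounds combine a smoothed Good–Turing rule with a comparison between permutation-equivariant and cellwise oracles that loses no logarithmic factor. The lower bounds use identifiable cell profiles and moment-matched priors.

## 1 Introduction

The optimal treatment value is the welfare obtained by giving each covariate cell its better treatment. The manuscript [S] shows that, with $d$ cells and overlap floor $\epsilon$, its minimax squared estimation error is of order $\min\{1,d/[n\epsilon\log(ed)]\}$. Attaining that value is harder still, since the minimax regret of a learned rule is of order $\min\{1,\sqrt{d/(n\epsilon)}\}$. With a rich covariate, neither the optimal rule nor its value can be learned.

A treatment must nevertheless be chosen, and procedures can differ greatly in this regime. One may decide cell by cell, pool all cells, pool only the small cells, or pool cells with similar control outcomes. Each choice suits some populations. We ask whether a single procedure can do nearly as well as the best of them on every population.

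We take the comparison class to be all procedures that are equivariant under relabeling of the cells. For each population, the benchmark is the highest expected welfare of such a procedure. The *competitive regret* of a procedure is its largest shortfall from this benchmark.

Theorem 1 determines the minimax competitive regret up to universal constants, for binary treatments and outcomes. It covers trials with constant treatment probability $\epsilon\le1/2$ and observational studies with overlap floor $\epsilon\le1/4$. It has three consequences.

1. **Trials admit a dimension-free guarantee.** An explicit procedure that does not use $d$ is within $O((n\epsilon^2)^{-1/4})$ of every equivariant procedure on every population. The exponent is sharp.
2. **Randomization improves the rate.** Unknown propensities change the exponent to $1/5$ and add a term that grows with $d$. Ordinary minimax regret has the same order in the two designs.
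3. **Overlap enters quadratically.** The effective sample size for pooling across cells is $n\epsilon^2$, whereas the rare arm has about $n\epsilon$ observations.

The main difficulty is that the benchmark procedure knows the list of cell parameters. It can use the data from all other cells to decide, by elimination, which entry of the list belongs to a given cell. Theorem 4 bounds the value of this information. It transports the loss between cells with opposite effects, and shows that the sampling noise of nearby cells masks which of the two is being examined.

Sections 2–6 give related work, the model, the rates, the procedure and a discussion. The appendices contain the upper-bound ingredients, the oracle comparison, the lower bounds and the proofs of the main results.

## 2 Related work

Manski (2004) introduced conditional empirical success rules and bounded their regret. Stoye (2009) showed that, without restrictions across cells, minimax regret is attained by treating each cell separately. That criterion thus gives no reason to pool. Kitagawa and Tetenov (2018) and Athey and Wager (2021) compete with a prescribed class of rules of limited complexity. Koch et al. (2026) show that the optimal rule cannot be learned from many weak Gaussian signals, and restore learnability through smoothness. We impose no relation between cells and compete with procedures, not fixed rules.

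Our observational class is that of [S]. Zeng et al. (2024) study average effects in the same experiment. Both papers estimate a scalar. The importance of known propensities when covariates are rich goes back to Robins and Ritov (1997).

The benchmark comes from compound decision theory (Robbins, 1951). Hannan and Robbins (1955) compared equivariant and cellwise procedures for two known component laws. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) give comparisons for broader families, with applications to squared-error loss. Chen et al. (2025) study compound selection from Gaussian estimates within a prespecified class of decision rules. Here the component laws range over an unbounded family, and it is the growth of this family near the set of ties that determines the rate.

The closest results concern estimation of a discrete distribution. Orlitsky and Suresh (2015) introduced the competitive criterion under Kullback–Leibler loss. Han, Niles-Weed, Shen and Wu (2025) determined its order, $\min\{d/n,n^{-2/3}\}$, up to logarithmic factors. Valiant and Valiant (2016) treat $\ell_1$ loss. These problems have no counterpart of overlap or unknown propensities. We know of no earlier minimax competitive rate for treatment choice in either of our designs.

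Several devices are borrowed. The shift identity behind our procedure is due to Good (1953) and Robbins (1956). Extracting a common component from several laws, as in Lemma 5, follows the "privacy blanket" of Balle et al. (2019). Our first lower bound adapts the separated-levels idea of Orlitsky and Suresh. The second uses the change of measure of Wu and Yang (2019) and, as in [S], matches the likelihood of both arms at once.

## 3 Observational model and competitive criterion

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Logarithms are natural, $0/0=0$, and $\mathbb N$ contains zero.

### 3.1 Observed experiment and loss

We observe $n$ independent copies of $(X,A,Y)\in[d]\times\{0,1\}^2$ with law $P$, where $[d]$ is a set of $d$ cells. Write
$$p_x=P(X=x),\quad \pi_x=P(A=1\mid X=x),\quad \mu_{ax}=P(Y=1\mid X=x,A=a),\quad \tau_x=\mu_{1x}-\mu_{0x}.$$

**Definition 1 (Model classes).** The trial class $\mathcal D^{\rm rct}_{d,\epsilon}$ consists of the laws with $\pi_x=\epsilon$ whenever $p_x>0$. The observational class $\mathcal D^{\rm obs}_{d,\epsilon}$ consists of those with $\epsilon\le\pi_x\le1-\epsilon$ whenever $p_x>0$. The number $\epsilon$ is known.

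A *rule* $\delta\in[0,1]^d$ treats cell $x$ with probability $\delta_x$. Its welfare and the optimal value are
$$V_P(\delta)=\sum_xp_x(\mu_{0x}+\delta_x\tau_x),\qquad \Psi(P)=\max_\delta V_P(\delta).$$
Under consistency and conditional exchangeability, $V_P(\delta)$ is the mean potential outcome under $\delta$.

A *learner* $\hat\delta$ maps samples to rules. Since $V_P$ is affine, auxiliary randomness can be averaged out. A learner is *equivariant* if permuting the cell labels in the sample permutes its output in the same way.

**Definition 2 (Competitive regret).** For $\star\in\{{\rm rct},{\rm obs}\}$, let
$$V_n^{\rm eq}(P)=\sup_{\hat\delta\text{ equivariant}}E_PV_P(\hat\delta),\qquad \mathfrak C^\star_{n,d,\epsilon}=\inf_{\hat\delta}\sup_{P\in\mathcal D^\star_{d,\epsilon}}\big\{V_n^{\rm eq}(P)-E_PV_P(\hat\delta)\big\}.$$
The first supremum is taken separately for each $P$. The infimum is over all learners.

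### 3.2 Cellwise representation

Index $u\in\mathbb R_+^4$ by $j=(a,y)\in\{0,1\}^2$, and put
$$s_a(u)=u_{a0}+u_{a1},\quad s=s_0+s_1,\quad \tau(u)=\frac{u_{11}}{s_1(u)}-\frac{u_{01}}{s_0(u)},\quad g=s\tau,$$
$$\lambda=1+s,\qquad \Lambda=1+\min(s_0,s_1),\qquad \nu=n\epsilon^2.$$
For the trial class, let $\mathcal C=\{s_1=\epsilon s\}$ and $\kappa=0$. For the observational class, let $\mathcal C=\{\epsilon s\le s_1\le(1-\epsilon)s\}$ and $\kappa=1/2$. In both cases set
$$\Lambda_*=\nu^{1/(2+\kappa)},\qquad \rho=\Lambda_*^{-1/2}.$$
Thus $\rho$ equals $\nu^{-1/4}$ or $\nu^{-1/5}$, respectively.

The set of ties is $\mathcal T=\{u\in\mathcal C:\tau(u)=0\}$. We measure distances in units of sampling noise:
$$D(u,v)=\sum_j\big|\sqrt{1+u_j}-\sqrt{1+v_j}\big|,\qquad \Delta(u)=\min_{v\in\mathcal T}D(u,v).$$
For $k\in\mathbb N^4$, let $w(k)=\prod_j(1+k_j)^{-1/2}$. Let $\varphi_u(k)$ be the probability that independent Poisson counts with means $u$ equal $k$, and write $E_u$ for the corresponding expectation.

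Suppose the sample size is Poisson with mean $m$. The count vectors $N_x\in\mathbb N^4$ of the cells are then independent, with laws $\varphi_x=\varphi_{u_x}$, where
$$u_x\in\mathcal C,\qquad \sum_xs(u_x)=m,\qquad g_x:=g(u_x)=mp_x\tau_x.$$
With $g_x^\pm$ the positive and negative parts of $g_x$,
$$m\{\Psi(P)-EV_P(\hat\delta)\}=\sum_xE\big[g_x^+(1-\hat\delta_x)+g_x^-\hat\delta_x\big].\tag{1}$$
Put $F^\pm=\sum_xg_x^\pm\varphi_x$ and $f=F^+-F^-$. Among learners that apply one function to each cell's own counts, the best treats when $f(N_x)>0$. The welfare shortfall of this *cellwise oracle* is
$$\ell(m)=\frac1m\sum_k\min\{F^+(k),F^-(k)\}.$$

## 4 Minimax rates and consistency

**Theorem 1 (Sharp competitive regret).** *Let $n\ge1$ and $d\ge2$ be integers. The following hold with universal constants.*

- **(Trial.)** *For $0<\epsilon\le1/2$,*
$$\mathfrak C^{\rm rct}_{n,d,\epsilon}\asymp\min\Big\{1,\ \sqrt{\frac d{n\epsilon}},\ (n\epsilon^2)^{-1/4}\Big\}.$$
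- **(Observational study.)** *For $0<\epsilon\le1/4$,*
$$\mathfrak C^{\rm obs}_{n,d,\epsilon}\asymp\min\Big\{1,\ \sqrt{\frac d{n\epsilon}},\ (n\epsilon^2)^{-1/5}+\frac d{n\epsilon\log(e+n\epsilon^2)}\Big\}.$$

Some restriction on $\epsilon$ is necessary in the second clause, because the two classes coincide at $\epsilon=1/2$.

A heuristic count explains the exponents. At the overlap floor there can be $n\epsilon/\Lambda$ cells with $\Lambda$ treated observations each. The two control counts distinguish about $\Lambda/\epsilon$ profiles of such cells. An unknown propensity multiplies this number by $\sqrt\Lambda$. If each cell has its own profile, the benchmark recognizes the cells and exploits effects of size $\Lambda^{-1/2}$ that no learner can detect. If many cells share each profile, a learner can pool them. The transition is at $\Lambda^{2+\kappa}=n\epsilon^2$.

**Theorem 2 (Consistency thresholds).** *Let $d_n\ge2$, and let $\epsilon_n$ lie in the corresponding range of Theorem 1. Then*
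$$\mathfrak C^{\rm rct}_{n,d_n,\epsilon_n}\to0\iff\min\Big\{\frac{d_n}{n\epsilon_n},\frac1{n\epsilon_n^2}\Big\}\to0,$$
$$\mathfrak C^{\rm obs}_{n,d_n,\epsilon_n}\to0\iff\frac{d_n}{n\epsilon_n\log(e+n\epsilon_n^2)}\to0.$$

At fixed overlap, the observational threshold is $d=o(n\log n)$, as for value estimation in [S]. The two tasks separate when overlap shrinks. For $\epsilon=n^{-1/2}$ and $d\asymp\sqrt n$, the optimal value is consistently estimable, while competitive regret stays bounded away from zero. In a balanced trial with $d\ge n\log n$, the situation is reversed.

## 5 An attaining learner

The learner estimates $f(k)$ at count vectors that are close to a tie and not too large. Elsewhere it relies on the cell's own data.

**Algorithm 1 (Smoothed Good–Turing rule).** The inputs are the sample, $\epsilon$ and the choice of class. If $\nu<81$, output $1/2$ in every cell. Otherwise proceed as follows.

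1. **Counts.** Draw $M\sim{\rm Pois}(n-n^{3/4})$. If $M>n$, output $1/2$. Otherwise form the counts $N_x$ from the first $M$ observations.

2. **Pooling region.** Put
$$R(k)=\{\Lambda_*/\Lambda(k)\}^{1/100},\qquad \mathcal K=\{k\in\mathbb N^4:\Lambda(k)\le\Lambda_*,\ \Delta(k)\le R(k)\}.$$

3. **Polynomial gain.** Let $k\in\mathcal K$. In the trial class, set $G_k(u)=u_{11}/\epsilon-u_{01}/(1-\epsilon)$. In the observational class, let $J=1+\lfloor c_0\log\nu\rfloor$, where $c_0>0$ is a small universal constant. Call arm $a$ *small* if $s_a(k)\le J$. With $T_J$ the Chebyshev polynomial, set
$$r_a(z)=\begin{cases}\dfrac{8}{Jz}\Big\{1-T_J\Big(1-\dfrac z{8J}\Big)\Big\},&\text{if arm $a$ is small},\\[2mm]\{1-z/s_a(k)\}^4,&\text{otherwise},\end{cases}$$
$$G_k(u)=(u_{11}u_{00}-u_{01}u_{10})\sum_{a=0}^1\frac{1-r_a(s_a(u))}{s_a(u)}.$$
This is a polynomial, because $r_a$ is a polynomial with $r_a(0)=1$.

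4. **Smoothing.** Let $b_j=\lceil\sqrt{1+k_j}/R(k)\rceil$, except that $b_j=1$ in a small arm. (The trial class has no small arms.) Let $S_j$ average a sequence over its forward shifts by $0,\dots,b_j-1$. With $\varphi_{u_j}$ the scalar Poisson mass function, define
$$\psi_k(u)=\prod_j\big[\{I-(I-S_j^5)^{52}\}\varphi_{u_j}\big](k_j).$$
Let $K(k,\cdot)$ be the unique finitely supported function such that
$$E_uK(k,N)=G_k(u)\psi_k(u)\quad\text{for all }u.$$
It is obtained by repeated use of $u_j\varphi_u(l)=(l_j+1)\varphi_u(l+e_j)$.

5. **Decision.** Put $\hat f(k)=\sum_xK(k,N_x)$ and $t(k)=R(k)^{50}w(k)/(\epsilon\rho)$. If $N_x\in\mathcal K$, let $\hat\delta_x$ be the projection onto $[0,1]$ of
$$\frac12+\frac{\hat f(N_x)}{2t(N_x)}.$$
Otherwise take a $D$-nearest point $v\in\mathcal C$ to $N_x$, by a fixed convention, and treat if $g(v)>0$.

Since $G_k(0)=0$, we have $K(k,0)=0$. Empty cells therefore contribute nothing to $\hat f$, and the algorithm does not use $d$.

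**Theorem 3 (Uniform welfare guarantee).** *Let $n\ge1$, $d\ge2$ and $0<\epsilon\le1/2$. For every $P$ in the chosen class, Algorithm 1 satisfies*
$$V_n^{\rm eq}(P)-E_PV_P(\hat\delta)\lesssim\begin{cases}\nu^{-1/4},&\text{trial class},\\[1mm]\nu^{-1/5}+\dfrac d{n\epsilon\log(e+\nu)},&\text{observational class}.\end{cases}$$

The remaining branch of Theorem 1, $\sqrt{d/(n\epsilon)}$, is attained by the empirical success rule.

## 6 Discussion and open questions

Under any exchangeable prior on the cells, a Bayes learner can be taken to be equivariant. Algorithm 1 is thus within the bound of Theorem 3 of the Bayes welfare for all exchangeable priors on the class simultaneously. Pooling is necessary for this: a learner that uses only each cell's own counts has competitive regret $\gtrsim\min\{1,\sqrt{d/(n\epsilon)}\}$ (Remark 1).

### 6.1 Limitations and future work

The benchmark regards labels as uninformative, so it excludes procedures that exploit a known geometry of the covariate. The trial class has one treatment probability for all cells. The tuning exponents were chosen to simplify the proof, and the resulting constants are far too large for direct use. We do not know whether the nonparametric maximum likelihood rule attains the same rates. Continuous outcomes and the range $\epsilon\uparrow1/2$ in the observational class are also left open.

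# Appendices

## A Upper-bound ingredients

### A.1 Geometry of the tie set

A *box* is a product of intervals $\{i\le\sqrt{1+u_j}<i+1\}$ with integers $i\ge1$. The sum of $w$ over the lattice points of a box is at most $3^4$. Hence, for each fixed $c>0$,
$$\sum_kw(k)e^{-cD(u,k)}\lesssim1.\tag{2}$$

**Lemma 1 (Perturbation and counting bounds).** *Let $u,v\in\mathbb R_+^4$.*

*(a) For a set $I$ of coordinates, let $s_I$ and $D_I$ be the corresponding parts of $s$ and $D(u,v)$. Then*
$$\sum_{j\in I}|u_j-v_j|\le2D_I\sqrt{1+s_I(u)}+D_I^2,\qquad 1+s_I(v)\le\{1+s_I(u)\}(1+D_I)^2.$$
*In particular, $\lambda$ and $\Lambda$ change by a factor of at most $\{1+D(u,v)\}^2$.*

*(b) $|\tau(u)|\lesssim\{1+\Delta(u)\}^2\Lambda(u)^{-1/2}$ and $\lambda(u)\le\{1+\Delta(u)\}^4\Lambda(u)/\epsilon$.*

*(c) If $u,v\in\mathcal C$ and $g(u)g(v)\le0$, then $\Delta(k)\le D(k,u)+D(k,v)$ for every $k\in\mathbb R_+^4$.*

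*(d) For $L,r\ge1$, the set $\{\Lambda\le L,\ \Delta\le r\}$ meets $O(r^7L^{1+\kappa}/\epsilon)$ boxes.*

*Proof.* (a) Expand $1+v_j$ as the square of $\sqrt{1+u_j}$ plus its increment, and sum over $I$.

(b) Let $v\in\mathcal T$ be nearest to $u$. The first bound is trivial if $\Lambda(u)\le2$. Otherwise let $\theta$ be the common value of $v_{a1}/s_a(v)$. Then
$$u_{a1}-\theta s_a(u)=(1-\theta)(u_{a1}-v_{a1})-\theta(u_{a0}-v_{a0}).$$
Divide by $s_a(u)\ge1$, apply (a), and add the bounds for the two arms. The second bound follows from (a) and the inequality $\lambda\le\Lambda/\epsilon$ on $\mathcal C$.

(c) The cone $\mathcal C$ is convex and $g$ is continuous on it. So the segment from $u$ to $v$ contains a tie. Each coordinate of this tie lies between those of $u$ and $v$.

(d) Each point of the set is within distance $r$ of a tie with $\Lambda\le L':=4r^2L$. At a tie, the smaller arm vector is $\beta$ times the larger, for some $\beta\in[0,1]$. The larger has total at most $L'/\epsilon$, so it lies in one of $O(L'/\epsilon)$ two-dimensional boxes.

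Fix one of these, with lower corner $v'$. Multiplication by $\beta$ is $1$-Lipschitz for $D$, because $\beta^2(1+z)\le1+\beta z$. The smaller arm is therefore within distance $2$ of $\beta v'$.

In the trial class, $\beta=\epsilon/(1-\epsilon)$ is fixed, which leaves $O(1)$ boxes. In the observational class, the relevant points $\beta v'$ have coordinates $O(L')$ and form a coordinatewise increasing curve. Its $D$-length is $O(\sqrt{L'})$, which leaves $O(\sqrt{L'})$ boxes. The ties thus meet $O(L'^{1+\kappa}/\epsilon)$ boxes. Passing to their $r$-neighborhood costs a factor $O(r^4)$. ∎

### A.2 Poisson smoothing

Let $\nabla$ denote the forward difference.

**Lemma 2 (Poisson differences).** *In one coordinate, for each fixed integer $r\ge0$,*
$$|\nabla^r\varphi_u(k)|\lesssim(1+k)^{-(r+1)/2}e^{-D(u,k)/2}.$$
*Consequently, in four coordinates,*
$$\varphi_u(k)\lesssim w(k)e^{-D(u,k)/2}.\tag{3}$$

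*Proof.* The difference is the coefficient of $z^{k+r}$ in $(1-z)^re^{u(z-1)}$. Put $\xi=\sqrt{1+u}$. Apply Cauchy's formula on $z=e^{t+i\theta}$, $|\theta|\le\pi$, where $t=\pm1/\xi$ has the sign of $k-u$. Since $u(e^t-1)\le ut+1$,
$$|z^{-k-r}e^{u(z-1)}|\lesssim e^{-|k-u|/\xi-c\xi^2\theta^2},\qquad|1-z|\lesssim\xi^{-1}+|\theta|.$$
The coefficient is therefore $O(\xi^{-r-1}e^{-|k-u|/\xi})$. Finally, $|k-u|/\xi\ge D(u,k)$ and $\sqrt{1+k}\le\xi\{1+D(u,k)\}$. ∎

**Lemma 3 (Smoothed polynomial statistics).** *Let $k\in\mathcal K$ and $R=R(k)$.*

*(a) The $j$th factor of $\psi_k(u)$ is $O\big((1+k_j)^{-1/2}e^{-D(u_j,k_j)/2}\big)$, and*
$$|\psi_k(u)-\varphi_u(k)|\lesssim R^{-52}w(k)e^{-D(u,k)/2}.$$

*(b) Let $I$ be a set of coordinates outside the small arms. Let $G$ be a polynomial in these coordinates, of degree at most $4$ in each. Write $\|G\|$ for the supremum of $|G|$ on $\prod_{j\in I}[k_j,k_j+\sqrt{1+k_j}]$. The product of $G$ with the factors of $\psi_k$ in $I$ has an unbiased estimator bounded by*
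$$CR^{5|I|}\|G\|\prod_{j\in I}(1+k_j)^{-1/2}.$$
*In the coordinates $I$, this estimator is supported on $N\ge k$ with $D_I(N,k)\le C$.*

*Proof.* Work in one coordinate and drop its index.

(a) The operator $I-S^5$ is $-\nabla$ composed with a nonnegative combination of shifts. The shift lengths and the total weight are at most $5(b-1)\le5\sqrt{1+k}/R$. Shifts of length $O(\sqrt{1+k})$ change $D$ by $O(1)$. Lemma 2 with $r=52$ now bounds the error of this factor by $CR^{-52}(1+k)^{-1/2}e^{-D/2}$. The case $r=0$ and a telescoping product give both claims.

(b) The factor equals $E_uh(N)$, where $h$ is supported on $[k,k+260b]$. Up to translation, $h$ is a fixed linear combination of convolutions of at least five uniform laws on $b$ points. Differencing one uniform factor gives a measure of total variation $2/b$, and an undifferenced factor has supremum $1/b$. So $|\nabla^ih|\lesssim b^{-1-i}$ for $i\le4$.

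Define
$$(\mathcal Mh)(N)=Nh(N-1)-kh(N)=(N-k)h(N-1)-k\nabla h(N-1).$$
Then $E_u\mathcal Mh=(u-k)E_uh$. Since $b+k/b\lesssim R\sqrt{1+k}$, induction on $l$ gives
$$|\nabla^i\mathcal M^lh|\lesssim(R\sqrt{1+k})^l\,b^{-1-i}\qquad(i+l\le4).$$
Expand $G$ in the variables $(u_j-k_j)/\sqrt{1+k_j}$. Its coefficients are $O(\|G\|)$ by equivalence of norms. Multiply the one-coordinate estimators and use $1/b\le R/\sqrt{1+k}$. ∎

**Lemma 4 (Kernel bounds).** *If $c_0$ is small enough, then for $k\in\mathcal K$, $R=R(k)$ and $u\in\mathcal C$,*
$$\sup_N|K(k,N)|\lesssim R^{26}w(k)\sqrt{\Lambda(k)}/\epsilon,\tag{4}$$
$$E_uK(k,N)^2\lesssim R^{50}w(k)^2\,\frac{s(u)}\epsilon\,e^{-D(u,k)/2},\tag{5}$$
$$\sum_{k\in\mathcal K}|E_uK(k,N)-g(u)\varphi_u(k)|\lesssim\rho\,s(u)+\frac{\mathbf 1_{\rm obs}}{\epsilon J}.\tag{6}$$
*The term marked $\mathbf 1_{\rm obs}$ is present only in the observational class.*

*Proof.* Unless an argument is shown, $w$, $\lambda$ and $\Lambda$ are evaluated at $k$. Lemma 1(b) gives $\lambda\lesssim R^4\Lambda/\epsilon$. On the support of $K(k,\cdot)$ we have $N\ge k$ and $N\ne0$, so $\lambda\le2s(N)$.

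**1. Trial class.** The linear function $G_k$ equals $g$ on $\mathcal C$. It therefore vanishes at a tie within distance $R$ of $k$. At that tie, $1+s_1\lesssim R^2\Lambda$ and $1+s_0\lesssim R^2\Lambda/\epsilon$. Lemma 1(a) gives $\|G_k\|\lesssim R^3\sqrt\Lambda/\epsilon$. Lemma 3(b) then gives $|K|\lesssim R^{23}w\sqrt\Lambda/\epsilon$, which implies (4).

If $s_1(N)\ge1$, then $\Lambda\le2s_1(N)$. If $s_1(N)=0$, then $\Lambda=1$ and the estimator of $u_{11}\psi_k(u)$ vanishes at $N$. The remaining term is $O(R^{20}w\lambda)$. In both cases,
$$K^2\lesssim R^{46}w^2\{s(N)+s_1(N)/\epsilon\}/\epsilon.$$

**2. Observational class.** When both arm totals are positive,
$$G_k(u)=\tau(u)\sum_as_{1-a}(u)\{1-r_a(s_a(u))\}.\tag{7}$$
Suppose neither arm is small. Then $r_a$ is bounded on the rectangle of Lemma 3(b), so $\|G_k\|\lesssim R^2\lambda/\sqrt\Lambda$. Hence $|K|\lesssim R^{22}w\lambda/\sqrt\Lambda$. This gives (4) and $K^2\lesssim R^{48}w^2s(N)/\epsilon$.

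Suppose some arm is small. The polynomial $G_k$ is a signed sum of four products of one factor from each arm. Each factor is $u_{ay}$ or $u_{ay}\{1-r_a(s_a)\}/s_a$. In an arm that is not small, the factor has norm $O(\lambda)$, and Lemma 3(b) applies.

In a small arm, the coefficients of $r_a$ as a polynomial in $z/J$ have absolute sum at most $C^J$, by the Chebyshev recurrence. Moreover, in the coordinates of that arm,
$$u^\alpha\varphi_u(k)=\frac{(k+\alpha)!}{k!}\varphi_u(k+\alpha),\qquad\frac{(k+\alpha)!}{k!}\le(2J)^{|\alpha|}\quad(|\alpha|\le J).$$
So the estimator for this arm is bounded by $C^J$ and is supported within distance $O(\sqrt J)$ of $k$. The arm's part of $1/w$ is at most $J+1$. Altogether, $|K|\le C^JR^{10}w\lambda$.

Here $\Lambda\le J+1$, so $R\ge\nu^{1/250}(J+1)^{-1/100}$. The constants $C$ do not depend on $c_0$. We choose $c_0$ so small that every factor $C^J$ in this proof is $O(R)$. Then (4) and $K^2\lesssim R^{48}w^2s(N)/\epsilon$ hold in this case too.

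**3. Second moment.** By $E_u[N_jh(N)]=u_jE_uh(N+e_j)$ and (3),
$$E_u\big[N_j\mathbf 1\{K(k,N)\ne0\}\big]\lesssim R\,u_je^{-D(u,k)/2}.$$
The factor $R$ absorbs the larger support when an arm is small. Combine this with the pointwise bounds on $K^2$, using $s_1(u)=\epsilon s(u)$ in the trial class. This proves (5).

**4. Bias.** Write $D=D(u,k)$. Lemma 1 gives, for $k\in\mathcal K$,
$$|g(u)|\lesssim s(u)R^2(1+D)^3\Lambda^{-1/2}.\tag{8}$$
Since $R^{-50}\Lambda^{-1/2}=\rho$, Lemma 3(a) and (2) give
$$\sum_{k\in\mathcal K}|g(u)|\,|\psi_k(u)-\varphi_u(k)|\lesssim\rho s(u).$$
This proves (6) for the trial class.

In the observational class we must add $\sum_k|G_k(u)-g(u)||\psi_k(u)|$, which is zero at $u=0$. For $u\ne0$ we have $s_{1-a}(u)\le s_a(u)/\epsilon$. By (7), it suffices to show, with $z=s_a(u)$, that
$$\sum_{k\in\mathcal K}|r_a(z)||\psi_k(u)|\lesssim\frac1{Jz}.$$
Lemma 3(a) and (2) remove the sum over the other arm.

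Where arm $a$ is small, it is not smoothed. These terms contribute at most a constant times $|r_a(z)|\Pr\{{\rm Pois}(z)\le J\}$. For $z\le16J$ we have $|r_a(z)|\le16/(Jz)$. For $z>16J$, the product is at most
$$\frac{16}{Jz}\Big(\frac z{4J}\Big)^J2^Je^{-z/2}\le\frac{16}{Jz}.$$
Where $s_a(k)>J$, let $D_a$ be the part of $D$ from arm $a$. Lemma 1(a) gives
$$|r_a(z)|\lesssim\frac{(1+D_a)^8}{s_a(k)^2}\lesssim\frac{(1+D_a)^{10}}{Jz}.$$
Lemma 3(a) and (2) finish the proof. ∎

## B Equivariant and cellwise oracles

For a count vector $k$, write $[k]$ for a unit point mass at $k$. A sum of such masses records an unlabeled multiset of count vectors.

**Lemma 5 (Masking one observation).** *Let $N_j$ be finitely many independent variables on a countable set, with laws $P_j$. Suppose that $\gamma\eta_0\le P_j\le\bar P$ pointwise, where $\eta_0$ is a probability law, $0<\gamma\le1$, and $\bar P$ is a positive function. Put $\mathsf H=\sum_j[N_j]$ and $F=\bar P+\sum_jP_j$. If $Z\sim\eta$ and $Z_0\sim\eta_0$ are independent of the $N_j$, then*
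$${\rm TV}\big(\mathsf H+[Z],\ \mathsf H+[Z_0]\big)\le\frac3{\sqrt\gamma}\Big\{\sum_k\frac{\eta(k)\{\eta(k)+\bar P(k)\}}{F(k)}\Big\}^{1/2}.$$

*Proof.* Generate $N_j$ by drawing $I_j\sim{\rm Bernoulli}(\gamma)$, and then sampling from $\eta_0$ if $I_j=1$ and from the residual law otherwise. Define
$$W=\sum_j\frac{I_jP_j(Z)}{\gamma F(Z)},\qquad W_0=\sum_j\frac{\eta(N_j)}{F(N_j)}.$$
For a function $h$ with values in $[0,1]$, both $E[h(\mathsf H+[Z])W]$ and $E[h(\mathsf H+[Z_0])W_0]$ equal
$$\sum_j\sum_k\frac{\eta(k)P_j(k)}{F(k)}\,E\,h\Big(\sum_{i\ne j}[N_i]+[Z_0]+[k]\Big).$$
The total variation distance is therefore at most $E|W-1|+E|W_0-1|$.

Given $Z=k$, the variable $W$ has mean $1-\bar P(k)/F(k)$ and variance at most $\bar P(k)/\{\gamma F(k)\}$. The variable $W_0$ has mean $1-\sum\eta\bar P/F$ and variance at most $\sum\eta^2/F$. Thus
$$E(W-1)^2\le\frac2\gamma\sum\frac{\eta\bar P}F,\qquad E(W_0-1)^2\le\sum\frac{\eta(\eta+\bar P)}F.$$
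Cauchy–Schwarz completes the proof. ∎

**Theorem 4 (Oracle comparison).** *Let $0<\epsilon\le1/2$ and $\nu\ge1$, and let $P$ belong to either class. With a Poisson sample size of mean $m\in[n,2n]$, every equivariant learner satisfies*
$$\Psi(P)-EV_P(\hat\delta)\ge\ell(m)-C\rho.$$

*Proof.* **1. Transporting the loss.** Average the learner over the orderings of the sample. By equivariance it then has the form
$$\hat\delta_x=a\Big(N_x,\sum_{x'\ne x}[N_{x'}]\Big)$$
for a single function $a$. Let $L_x$ be the law of the second argument, which is independent of $N_x$.

For cells $i,j$ with $g_i>0>g_j$, define
$$\omega_{ij}(k)=\frac{g_i\varphi_i(k)\,|g_j|\varphi_j(k)}{\max\{F^+(k),F^-(k)\}},\qquad\omega_{ij}=\sum_k\omega_{ij}(k).$$
These weights satisfy
$$\sum_j\omega_{ij}(k)\le g_i\varphi_i(k),\qquad\sum_i\omega_{ij}(k)\le|g_j|\varphi_j(k),\qquad\sum_{i,j}\omega_{ij}=m\ell(m).$$
Hence the loss (1) is at least
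$$\sum_{i,j,k}\omega_{ij}(k)\big\{1-E_{L_i}a(k,\cdot)+E_{L_j}a(k,\cdot)\big\}\ge m\ell(m)-\sum_{i,j}\omega_{ij}{\rm TV}(L_i,L_j).$$
It remains to show that the last sum is $O(n\rho)$.

**2. One pair of boxes.** Identify a box $Q$ with its lower corner when evaluating $D$, $\Delta$, $\lambda$ or $\Lambda$. By (3), all laws $\varphi_u$ with $u\in Q$ lie below
$$\bar P_Q(k)=Cw(k)e^{-D(Q,k)/2},$$
which has bounded total mass.

They also have a common minorant of mass $\gamma=(e^{-4}/2)^4$. Indeed, a scalar Poisson probability is unimodal in its mean. On an interval $[u',u'']$ it is thus at least the smaller of its two endpoint values. The Hellinger affinity bound gives
$$\sum_k\min\{\varphi_{u'}(k),\varphi_{u''}(k)\}\ge\tfrac12e^{-(\sqrt{u''}-\sqrt{u'})^2},$$
and $\sqrt{u''}-\sqrt{u'}\le2$ for each side of a box.

Fix boxes $Q,Q'$, possibly equal. Let $\mathcal I$ be the set of cells in $Q$ with $g>0$, and $\mathcal J$ the set of cells in $Q'$ with $g<0$. Let $\bar g$ be the largest $|g_x|$ over $\mathcal I\cup\mathcal J$, and put $\Omega=\sum_{\mathcal I\times\mathcal J}\omega_{ij}$. We claim that
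$$\sum_{\mathcal I\times\mathcal J}\omega_{ij}{\rm TV}(L_i,L_j)\lesssim\min\{\Omega,\sqrt{\bar g\,\Omega}\}.\tag{9}$$

The first bound is trivial. For the second, assume $\Omega>0$ and define
$$\eta(k)=\frac1\Omega\sum_{\mathcal I\times\mathcal J}\omega_{ij}(k),\qquad F_{\mathcal I}=\sum_{i\in\mathcal I}\varphi_i,\qquad\sigma_i^2=\sum_k\frac{\varphi_i(k)\bar P_Q(k)}{F_{\mathcal I}(k)}.$$
Define $F_{\mathcal J}$ and $\sigma_j$ in the same way. Then $\sum_{i\in\mathcal I}\sigma_i^2\lesssim1$ and $\eta\le(\bar g/\Omega)F_{\mathcal I}$, and likewise for $\mathcal J$.

Consider the multiset of counts of all cells other than $i$ and $j$. Adding a draw from $\varphi_i$ gives the law $L_j$, and adding a draw from $\varphi_j$ gives $L_i$. Change the law of the added draw in four steps: from $\varphi_i$ to the normalized minorant of $Q$, then to $\eta$, then to the normalized minorant of $Q'$, and finally to $\varphi_j$.

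Apply Lemma 5 to the cells $\mathcal I\setminus\{i\}$ in the first two steps and to $\mathcal J\setminus\{j\}$ in the last two. The function $F$ of the lemma is at least $F_{\mathcal I}$, respectively $F_{\mathcal J}$. Adding the remaining independent cells cannot increase total variation. Therefore
$${\rm TV}(L_i,L_j)\lesssim\sigma_i+\sigma_j+\sqrt{\bar g/\Omega}.$$
Every row and column sum of $(\omega_{ij})$ over $\mathcal I\times\mathcal J$ is at most $\bar g$. Cauchy–Schwarz gives $\sum\omega_{ij}(\sigma_i+\sigma_j)\lesssim\sqrt{\bar g\,\Omega}$, which proves (9).

**3. Summation.** Put $m_Q=\sum_{x:u_x\in Q}s(u_x)$ and $D=D(Q,Q')$. If $\mathcal I$ and $\mathcal J$ are nonempty, Lemma 1(c) gives $\Delta(Q),\Delta(Q')\le D+C$. By Lemma 1(a,b), every cell in $\mathcal I\cup\mathcal J$ then has $|\tau_x|\lesssim(1+D)^3\Lambda(Q)^{-1/2}$, and
$$\bar g\lesssim(1+D)^C\sqrt{\Lambda(Q)}/\epsilon.$$
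Bounding a minimum by a geometric mean, and using (2) and the triangle inequality,
$$\Omega\le\sum_k\min\Big\{\sum_{\mathcal I}g_i\varphi_i(k),\sum_{\mathcal J}|g_j|\varphi_j(k)\Big\}\lesssim\sqrt{\frac{m_Qm_{Q'}}{\Lambda(Q)}}\;e^{-D/10}.$$
The same bound holds with $\Lambda(Q')$.

If $\Lambda(Q)$ or $\Lambda(Q')$ exceeds $\Lambda_*$, then $\Omega\lesssim\rho(m_Q+m_{Q'})e^{-D/10}$. These pairs contribute $O(m\rho)$ in total.

For the other pairs,
$$\sqrt{\bar g\,\Omega}\lesssim\epsilon^{-1/2}\big(\sqrt{m_Q}\,e^{-\Delta(Q)/50}+\sqrt{m_{Q'}}\,e^{-\Delta(Q')/50}\big)e^{-D/50}.$$
By Cauchy–Schwarz and Lemma 1(d), their total is at most a constant times
$$\sqrt{\frac m\epsilon}\Big\{\sum_{\Lambda(Q)\le\Lambda_*}e^{-\Delta(Q)/25}\Big\}^{1/2}\lesssim\frac{\sqrt{n\Lambda_*^{1+\kappa}}}\epsilon=n\rho.\qquad∎$$

## C Statistical lower bounds

**Theorem 5 (Lower bounds for all learners).** *Let $n\ge1$ and $d\ge2$, and let $\epsilon$ lie in the corresponding range of Theorem 1.*

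*(a) In either class, $\mathfrak C^\star_{n,d,\epsilon}\gtrsim\min\{1,\sqrt{d/(n\epsilon)},\rho\}$.*

*(b) There is a universal $\nu_0$ such that $\mathfrak C^{\rm obs}_{n,d,\epsilon}\gtrsim\min\{1,d/(n\epsilon\log\nu)\}$ whenever $\nu\ge\nu_0$.*

In both parts we draw $P$ from a prior and exhibit an equivariant competitor that depends on $P$. The average welfare difference is then a lower bound for the competitive regret.

### C.1 Identifiable profiles

*Proof of Theorem 5(a).* Take an integer $1\le d'\le d-1$, and put $B=n/d'$. A *profile* $(v_0,v_1,v_2)$ lists a cell's expected numbers of control failures, control successes and treated units.

Let $v_0$ and $v_1$ range over a grid in $[B/8,B/4]$ with spacing $12\sqrt B$. In the trial class, put $v_2=\epsilon(v_0+v_1)/(1-\epsilon)\le\epsilon B$. In the observational class, let $v_2$ range over a grid in $[2\epsilon B/3,\epsilon B]$ with spacing $12\sqrt{\epsilon B}$. The propensity then lies in $[\epsilon,1/2]$, because $\epsilon\le1/4$.

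There are at least $\max\{1,cB(\epsilon B)^\kappa\}$ profiles. For a small universal $c'>0$, this number is at least
$$d'=\max\big\{1,\ \min\big(d-1,\lfloor c'n\epsilon/\Lambda_*\rfloor\big)\big\}.$$
With this choice, $\epsilon B\lesssim\max\{n\epsilon/d,\Lambda_*\}$.

Give $d'$ cells distinct profiles. Their total probability lies in $[1/4,1]$, and their control means lie in $[1/3,2/3]$. Put the remaining probability on one cell with propensity $\epsilon$ and zero effect. With independent uniform signs $H_x$, set
$$\tau_x=H_x\tau_0,\qquad\tau_0=c''\min\{1,(\epsilon B)^{-1/2}\}.$$

Flipping one sign changes the sample law by $O(\epsilon B\tau_0^2)$ in Kullback–Leibler divergence. For small $c''$, the total variation distance is at most $1/4$. Every learner therefore has $E[H_x(\hat\delta_x-1/2)]\le1/8$.

The competitor $\delta'$ rounds a cell's counts to the grid and treats according to the sign attached to that profile. It acts arbitrarily on unused profiles. This learner is equivariant. By Chebyshev's inequality, it misidentifies a given cell with probability at most $3/36$. So $E[H_x(\delta'_x-1/2)]\ge5/12$.

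The average welfare difference is at least $\tau_0/16$, which has the stated order. ∎

**Remark 1.** Take $d'=d-1$ and give all these cells the same profile. Comparing with the optimal rule shows that ordinary minimax regret is $\gtrsim\min\{1,\sqrt{d/(n\epsilon)}\}$. If all cells also share one sign, a constant rule is optimal and equivariant, while the counts of a single cell still satisfy the total variation bound. This gives the claim in Section 6.

### C.2 Unknown propensities in small cells

*Proof of Theorem 5(b).* Let $\alpha>0$ be a small constant, fixed at the end, and take $\nu_0$ large in terms of $\alpha$. The constants in $O(\cdot)$ do not depend on $\alpha$.

**1. Moment prior.** Put $L=\lceil\log\nu\rceil\ge2$ and $z_0=1/(100L)$. We use Chebyshev's formula (Timan, 1963, §2.11.1): the best uniform error in approximating $1/z$ on $[a,b]\subset(0,\infty)$ by polynomials of degree at most $l$ is
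$$\frac{b-a}{2ab}\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^l.$$
On $[z_0,L^2z_0]=[z_0,L/100]$ with $l=L-1$, this is at least $3e^{-2}/(8z_0)\ge1/(20z_0)$.

By duality, there is a signed measure $\sigma$ of total variation one on this interval that annihilates polynomials of degree less than $L$ and has $\int z^{-1}d\sigma\ge1/(20z_0)$. Draw $Z$ from $(z_0/z)|\sigma|$, and let $\zeta$ be the sign of $\sigma$ at $Z$. Assign the missing probability to $(Z,\zeta)=(z_0,0)$. Then
$$E\zeta\ge\tfrac1{20},\qquad EZ\le2z_0,\qquad E[\zeta Z^i]=0\quad(1\le i\le L).\tag{10}$$

**2. Populations.** Put $B=z_0/(2\epsilon)\ge2z_0$. Take a grid of points $v=(v_0,v_1)$ in $[B/4,B/2]^2$ with spacing $\sqrt B/\alpha$, and write $|v|=v_0+v_1$. The grid has at least $\max\{1,\alpha^2B/16\}$ points.

Distribute $d'=\min\{d-1,\lfloor\alpha n/B\rfloor\}$ cells evenly among the grid points. Each point receives $O(\nu L^2/\alpha)$ cells. Draw independent uniform signs $H_v$ and independent copies $(Z_x,\zeta_x)$ of $(Z,\zeta)$. A cell $x$ at $v$ has unnormalized mass $\lambda_x$ and parameters
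$$\lambda_x=|v|+2Z_x,\qquad\pi_x=\frac{Z_x}{\lambda_x},\qquad\mu_{0x}=\frac{v_1}{|v|},\qquad\tau_x=\frac{H_v\zeta_x}4.$$
Since $\epsilon\le1/4$, we have $\epsilon\le2\epsilon/(1+4\epsilon)\le\pi_x\le1/2$.

Add one cell of unnormalized mass $n$, with propensity and both outcome means equal to $1/2$. Normalize by $S=n+\sum_x\lambda_x$. We have $E\lambda_x\le3B$, and $\lambda_x\le B+L/50\le\alpha n$ for large $\nu_0$. Hence
$$E[\lambda_x(S-n)/n]=O(\alpha B).\tag{11}$$

**3. Competitor.** The class and the benchmark are invariant under relabeling. Averaging a learner over relabelings thus does not increase its competitive regret, and we may assume that $\hat\delta$ is equivariant.

Let $I_x$ indicate that the sample contains no treated unit from cell $x$. The competitor copies $\hat\delta_x$ when $I_x=0$. Otherwise it multiplies the cell's two control counts by $S/n$, rounds them to a grid point $\hat v$, and treats if $H_{\hat v}=1$. For each fixed $P$, this learner is equivariant.

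By (11), cell $x$ contributes to the average welfare difference the amount
$$\frac1{4n}\Big\{\tfrac12E[\lambda_x\zeta_xI_xH_vH_{\hat v}]-E\big[\lambda_x\zeta_xH_vI_x(\hat\delta_x-\tfrac12)\big]+O(\alpha B)\Big\}.\tag{12}$$

**4. The competitor's term.** Given the population, $I_x$ has mean $(1-Z_x/S)^n$. This is within $1/n$ of $e^{-nZ_x/S}$, which is within $(S-n)/n$ of $e^{-Z_x}$. Taylor expansion and (10) give
$$E[\zeta(|v|+2Z)e^{-Z}]\ge B/40-3B\,4^{-L}.$$
Hence $E[\lambda_x\zeta_xI_x]\ge B/40-O(\alpha B)$.

If the grid has one point, then $\hat v=v$. Otherwise $B\ge16/\alpha^2$. Given the population, each scaled control count has mean within $Z_x$ of its grid coordinate, and variance at most $S\lambda_x/n$. A rounding error requires either $Z_x$ or a centered scaled count to be at least $\sqrt B/(4\alpha)$ in absolute value. The Markov and Chebyshev inequalities give $\Pr(\hat v\ne v)=O(\alpha^2)$. Therefore
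$$E[\lambda_x\mathbf 1\{\hat v\ne v\}]\le B\Pr(\hat v\ne v)+4z_0=O(\alpha B).$$
The first expectation in (12) is thus at least $B/40-O(\alpha B)$.

**5. The learner's term.** Generate a randomly ordered Poisson sample whose intensities are twice the unnormalized masses. Except with probability at most $2/n$, it has at least $n$ points, and we use the first $n$ as the observed sample.

Condition on $(Z_x,\zeta_x)$ and on all signs other than $H_v$. The variable $I_x(\hat\delta_x-1/2)$ can be computed after erasing the outcomes of the treated points in cell $x$. Given $H_v$, the cells are independent. After the erasure, only the other cells at $v$ have laws that depend on $H_v$.

Consider one of those cells, with $Z=z$ and effect $\pm1/4$. Its counts consist of a Poisson control part with means $2v$ and law $P_0$, plus a ${\rm Pois}(4z)$ number of further points. The marks of these points have a law that depends on the sign of the effect but not on $z$. Thus the count law is
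$$P_{z,\pm}=\exp\{4z(A_\pm-I)\}P_0,$$
where $A_\pm$ is the Markov operator that adds one such point.

The mixture laws under $H_v=\pm1$ differ by $E[\zeta(P_{Z,+}-P_{Z,-})]$. In the exponential series, the constant terms cancel and the next $L$ terms vanish by (10). The remainder has $\ell_1$ norm at most
$$2\sum_{i>L}\frac{(8L/100)^i}{i!}\le4^{-L}.$$
Over all cells at $v$, the total variation distance is $O(\nu L^24^{-L}/\alpha)$, which is at most $\alpha$ for large $\nu_0$. The second expectation in (12) is therefore $O(\alpha B)$.

**6. Conclusion.** Fix $\alpha$ small enough that (12) is $\gtrsim B/n$. The total difference is then $\gtrsim d'B/n\gtrsim\min\{1,d/(n\epsilon L)\}$. ∎

## D Proofs of the main results

*Proof of Theorem 3.* The claim is trivial for $\nu<81$, so assume $\nu\ge81$. Put $\theta=n^{-1/4}\le\min\{\rho,1/3\}$ and $m_\pm=n(1\pm\theta)$. In Steps 1 and 2 the sample size is ${\rm Pois}(m_-)$, without the cap at $n$.

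**1. Counts outside the pooling region.** Suppose that a cell with intensity $u$ has counts $k\notin\mathcal K$ and receives the inferior treatment. Write $D=D(u,k)$. The nearest point $v\in\mathcal C$ satisfies $D(k,v)\le D$ and $g(u)g(v)\le0$. Lemma 1(c) gives $\Delta(k)\le2D$ and $\Delta(u)\le2D$. Hence
$$|g(u)|\lesssim s(u)(1+D)^3\Lambda(k)^{-1/2}.$$
If $\Lambda(k)>\Lambda_*$, then $\Lambda(k)^{-1/2}<\rho$. Otherwise $R(k)<\Delta(k)\le2D$, so $\Lambda(k)^{-1/2}=\rho R(k)^{50}\le\rho(2D)^{50}$. By (2) and (3), all such errors contribute $O(n\rho)$ to (1).

**2. Counts inside the pooling region.** Fix $k\in\mathcal K$. Let $\bar a(k)$ be the unconditional mean of the projection of $1/2+\hat f(k)/\{2t(k)\}$ onto $[0,1]$. Conditioning on $N_x=k$ changes one summand of $\hat f(k)$, so
$$|E[\hat\delta_x\mid N_x=k]-\bar a(k)|\le\sup_N|K(k,N)|/t(k).$$
By (3), (4) and (8), replacing all these conditional means by $\bar a(k)$ changes (1) by at most
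$$C\rho\sum_xs(u_x)\sum_kw(k)e^{-D(u_x,k)/4}\lesssim n\rho.$$

After the replacement, the loss at $k$ is $(1-\bar a)F^++\bar aF^-$. If $f(k)>0$, the projection is below one only when $\hat f(k)<t(k)$. In that event, $f(k)\le t(k)+|\hat f(k)-f(k)|$. The case $f(k)<0$ is symmetric. The loss at $k$ thus exceeds $\min\{F^+(k),F^-(k)\}$ by at most
$$t(k)+E|\hat f(k)-f(k)|\le2t(k)+|E\hat f(k)-f(k)|+\frac{{\rm Var}\,\hat f(k)}{t(k)}.$$

By (6), the bias terms sum to $O(n\rho+\mathbf 1_{\rm obs}d/(\epsilon J))$. By independence, (5) and (2), the variance terms sum to $O(n\rho)$.

For the first term, split $\mathcal K$ into the shells $L/2<\Lambda\le L$, where $L=2^{-i}\Lambda_*\ge1$ and $i\ge0$. Lemma 1(d) gives
$$\sum_{k\in\mathcal K}t(k)\lesssim\frac1{\epsilon\rho}\sum_L\Big(\frac{\Lambda_*}L\Big)^{57/100}\frac{L^{1+\kappa}}\epsilon\lesssim\frac{\Lambda_*^{1+\kappa}}{\epsilon^2\rho}=n\rho.$$
Chebyshev's inequality gives $\Pr(M>n)\le2\theta$. Combining these bounds, Algorithm 1 satisfies
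$$\Psi(P)-E_PV_P(\hat\delta)\le\ell(m_-)+C\rho+C\,\mathbf 1_{\rm obs}\frac d{n\epsilon J}.\tag{13}$$

**3. Stability in the sample size.** Write $m_+=(1+\beta)m_-$, so that $\beta\le3\theta\le1$. Duplicate each point of a ${\rm Pois}(u)$ count independently with probability $\beta$. The result is $N'=N_1+2N_2$, where $N_1$ and $N_2$ are independent Poisson variables with means $(1-\beta)u$ and $\beta u$. For bounded $h$,
$$E\big[(1+\beta)u\,h(N'+1)-N'h(N')\big]=-2\beta u\,E\,\nabla h(N'+1).$$
For a Poisson law of mean $z>0$, the Stein equation of any event has a bounded solution with $|\nabla h|\le1/z$ (Barbour, Holst and Janson, 1992, Lemma 1.1.1). So $N'$ is within $2\beta$ of ${\rm Pois}((1+\beta)u)$ in total variation.

Duplicate all four counts of each cell in this way, and apply the cellwise oracle for $m_+$. This is a cellwise learner at $m_-$. Since $\sum_xp_x|\tau_x|\le1$,
$$\ell(m_-)\le\ell(m_+)+8\beta.\tag{14}$$

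**4. The benchmark.** Apply any equivariant $n$-sample learner to the first $n$ points of a ${\rm Pois}(m_+)$ sample, and output $1/2$ if there are too few points. The resulting learner is equivariant, and a shortage has probability at most $2\theta$. Theorem 4 gives
$$\Psi(P)-V_n^{\rm eq}(P)\ge\ell(m_+)-C\rho.$$
Subtract this from (13), and use (14) and $J\gtrsim\log(e+\nu)$. ∎

*Proof of Theorem 1.* Competitive regret is at most one, and $V_n^{\rm eq}\le\Psi$. The empirical success rule falls short of $\Psi$ by at most $\sum_{x,a}p_xE|\hat\mu_{ax}-\mu_{ax}|$, where $\hat\mu_{ax}$ is the sample mean. With $N_{ax}$ the binomial arm count,
$$E(\hat\mu_{ax}-\mu_{ax})^2\le E\frac2{1+N_{ax}}\le\frac2{np_x\epsilon}.$$
Since $\sum_x\sqrt{p_x}\le\sqrt d$, the shortfall is $O(\sqrt{d/(n\epsilon)})$. Choosing between this rule and Algorithm 1 according to $(n,d,\epsilon)$ proves both upper bounds.

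Theorem 5(a) gives the lower bound for trials. It also gives the observational lower bound when $\nu<\nu_0$, and when $\rho\ge\min\{1,\sqrt{d/(n\epsilon)}\}$. In the remaining case, part (a) gives a bound of order $\rho$, and averaging it with part (b) gives the stated rate. ∎

*Proof of Theorem 2.* The trial statement is immediate from Theorem 1. For the other, put $x_n=d_n/(n\epsilon_n)$, $\nu_n=n\epsilon_n^2$ and $L_n=\log(e+\nu_n)$. The observational rate is at least $\min\{1,x_n/L_n\}$, which gives necessity.

Suppose that $x_n/L_n\to0$, and fix $A>0$. Along indices with $\nu_n\le A$, we have $\sqrt{x_n}\to0$. Along the other indices, the rate is at most $A^{-1/5}+o(1)$. Letting $A\to\infty$ gives sufficiency. ∎
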